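# Sharp Minimax Regret in Parametric Bandits with Action-Dependent Coarsened Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a parametric bandit with action-dependent coarsened feedback, the learner picks one of $K$ tasks together with an option. The option fixes both the reward and what is observed about the task's unknown scalar parameter. Li et al. [2026] proved regret $\widetilde O(B\sqrt{KT})$ with probability $1-\alpha$ under a reward-transfer assumption with constant $B$. We improve this theorem in two ways.

First, under the same assumptions, we remove all logarithmic factors in the horizon, the number of tasks and the alphabet size. Our leading term is $B\sqrt{KT\log(1/\alpha)/2}$, and its constant is optimal.

Second, for smooth models we drop reward transfer and compute the minimax regret of each individual model as $K\to\infty$ and $\alpha\to0$. The answer is an explicit formula that weighs the reward lost by a mixture of options against its Fisher information. It gives the exact constant of the $\sqrt T$ rate when optimal options are informative, and of the $T^{2/3}$ rate when information must be bought. Every intermediate exponent occurs, and there the formula is exact for monotone value functions and within a factor $61/60$ otherwise.

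## 1 Introduction

The most profitable way to operate a system need not be the most revealing one. A fast inspection protocol reports little about defects, and a high-rate error-correcting code censors most error counts. A learner in such a system must decide how much reward to give up for information.

**Bandit formulation.** Li et al. [2026] model this with $K$ tasks and $M$ options. Playing option $j$ on task $i$ earns an unobserved mean reward $\mu_j(\theta_i)$ and reveals a categorical signal with law $g_j(\cdot;\theta_i)$. Their main theorem assumes that feedback from any option controls all rewards up to a factor $B$. It states that, with probability at least $1-\alpha$, their algorithm `ACF-UCB` has regret

$$R_T\le K+4\sqrt2\,B\sqrt{KT\log\frac{\pi^2K(D_{\mathcal Y}+1)T^2}{3\alpha}},\tag{1}$$

where $D_{\mathcal Y}$ is the total number of feedback outcomes.

**Why existing guarantees fall short.** The accompanying lower bound is $\Omega(\sqrt{KT})$ for particular models, so it settles neither the logarithm nor the role of $B$. The constant $B$ compares the steepest reward with the weakest feedback, even when the two are never used together. Moreover, reward transfer makes every option informative enough for a $\sqrt T$ rate. It therefore excludes the models in which the reward-information trade-off changes the rate.

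**Our approach.** Under reward transfer, we replace confidence sets by a bonus inversely proportional to the number of plays. Without it, we assign a mixture of options to each task. At parameter $\theta$, a mixture $p$ loses $\Delta_p(\theta)$ per round against the best reward $v(\theta)$ and supplies Fisher information $F_p(\theta)$. We show that the minimax regret is governed by

$$T\,\sup_\theta\,\min_p\left\{\Delta_p(\theta)+|v'(\theta)|\sqrt{\frac{2K\log(1/\alpha)}{T\,F_p(\theta)}}\right\}.$$

The main difficulty arises where the optimal option changes. A task near such a point needs two mixtures, whose information can differ by orders of magnitude. They must share data so that the task is explored only once, but unrestricted sharing amplifies linearization error. We resolve this by capping the amount shared.

**Contributions.**

- Under the assumptions of (1), we prove a finite-horizon bound that is smaller than (1) for every $K\ge2$ and has the optimal leading constant (Theorem 1).
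- Without reward transfer, we give an algorithm that attains the formula above (Theorem 2) and a lower bound for every regular model (Theorem 3).
- We derive closed-form constants for the $\sqrt T$ and $T^{2/3}$ rates, and show that two options with binary feedback produce every exponent in between (Corollary 4).

## 2 Related Work

**Structured bandits.** The closest work is Li et al. [2026]. We use their model, and their argument for pooling monotone statistics across options. Global and regional bandits also share scalar parameters, but observe rewards [Atan et al., 2015, Wang et al., 2018]. Combes et al. [2017] obtain exact constants for logarithmic regret on a fixed instance. Our formula can be read as a local version of the constrained decision-estimation coefficient [Foster et al., 2023], whose general guarantees lose constants and estimation factors.

**Nonstandard feedback.** The exponents $1/2$ and $2/3$ are familiar from finite partial monitoring [Bartók et al., 2014]. Lattimore [2022] found intermediate exponents in adversarial games with infinitely many outcomes. These results determine rates, whereas we determine leading constants.

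**High-probability regret.** Minimax quantiles are studied by Ma et al. [2024], and Bongole et al. [2025, 2026] give order-level lower bounds for Gaussian bandits. Hassidim et al. [2020] obtain a sharp many-arm constant for PAC identification among elimination algorithms.

**Exploration principles.** The $1/n$ bonus appears in Simchi-Levi et al. [2022], and its analysis through quasi-optimism is due to Lee and Oh [2025, 2026]. Their bounds already give order $\sqrt{KT\log(1/\alpha)}$ for ordinary bandits. Our second algorithm combines the square-root regularizer underlying INF [Audibert and Bubeck, 2010], variance-proportional bias [Auer et al., 2002, Bartlett et al., 2008], and Le Cam's one-step estimator [van der Vaart, 1998].

## 3 Problem Setting

### 3.1 General Model

Task $i\in[K]$ has an unknown parameter $\theta_i$ in a compact interval $\Theta$. In round $t$, the learner selects $(I_t,J_t)\in[K]\times[M]$ and observes $Y_t$, whose conditional law is $g_{J_t}(\cdot;\theta_{I_t})$. The functions $g_j$ and $\mu_j$ are known. With $v=\max_j\mu_j$ and $\mu^*=\max_iv(\theta_i)$, the regret is

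$$R_T=\sum_{t=1}^T\big[\mu^*-\mu_{J_t}(\theta_{I_t})\big].$$

The *minimax regret* $R^*$ is the infimum of all $R$ for which some algorithm has $\Pr(R_T>R)\le\alpha$ on every instance in $\Theta^K$.

The first two assumptions are those of (1).

**Assumption 1** (Basic regularity)**.** The alphabets $\mathcal Y_j$ are finite, each $g_j(y;\cdot)$ is continuous, and $0\le\mu_j\le1$. We write $D_{\mathcal Y}=\sum_j|\mathcal Y_j|$.

**Assumption 2** (Monotonicity and reward transfer)**.** There are known statistics $h_k:\mathcal Y_k\to[0,1]$ whose means $m_k(\theta)$ are monotone in a common direction, and a constant $B>0$ with
$$|\mu_j(\theta)-\mu_j(\theta')|\le B|m_k(\theta)-m_k(\theta')|\qquad\text{for all }j,k,\theta,\theta'.$$

Our model-specific results replace Assumption 2 by smoothness. Primes on functions denote derivatives in $\theta$. Define the gap and the Fisher information of option $j$ by
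$$\Delta_j=v-\mu_j,\qquad F_j(\theta)=\sum_y\frac{g_j'(y;\theta)^2}{g_j(y;\theta)}.$$

**Assumption 3** (Regular model)**.**

(i) All $g_j(y;\cdot)$ and $\mu_j$ are twice continuously differentiable, all $g_j(y;\cdot)$ are positive, and $v$ is not constant.

(ii) The map $\theta\mapsto(g_j(\cdot;\theta))_{j\in[M]}$ is injective, and $\sum_jF_j>0$ on $\Theta$.

(iii) $\Theta$ splits into finitely many closed intervals of positive length, called *pieces*, such that one option $j_P$ is optimal throughout each piece $P$.

Individual options may be completely uninformative. Part (iii) is automatic for analytic rewards.

For a distribution $p$ on options, let $\mu_p,\Delta_p,F_p$ be the $p$-averages of $\mu_j,\Delta_j,F_j$. Let $\Theta^\circ$ be the set of interior points where $v$ is differentiable. On $\Theta^\circ$, put $\sigma_p=|v'|/\sqrt{F_p}\in[0,\infty]$, with $0/0=0$. Define

$$\ell=\log\frac1\alpha,\qquad \varepsilon=\sqrt{\frac{2K\ell}{T}},\qquad \phi(\theta)=\min_p\{\Delta_p(\theta)+\varepsilon\sigma_p(\theta)\},\qquad \Phi=\sup_{\theta\in\Theta^\circ}\phi(\theta).$$

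Let $\chi(\theta)=\min_{j:F_j(\theta)>0}\Delta_j(\theta)/F_j(\theta)$ be the lowest price of a unit of information. Two constants describe the extreme cases:

$$\sigma_*=\sup_{\theta\in\Theta^\circ}\ \min_{j:\Delta_j(\theta)=0}\sigma_j(\theta),\qquad \tau_*=\max_P\ \sup_{\theta\in P}\ \mu_{j_P}'(\theta)^2\chi(\theta).$$

Asymptotic statements fix the model and follow any sequence with

$$K\to\infty,\qquad \alpha\to0,\qquad \varepsilon\log^3K\to0.\tag{2}$$

For example, one may take $\alpha=1/T$ and $K=\lceil\sqrt T\rceil$. Constants $c,C$ and those in $O(\cdot)$ depend only on the model. All $o(\cdot)$ terms are uniform over instances and histories.

### 3.2 FEC Code Selection as an Instance

In the forward-error-correction (FEC) example of Li et al. [2026], $\theta$ is a channel's error rate and option $j$ is an $(n_j,k_j,d_j)$ code. The error count $E\sim\mathrm{Bin}(n_j,\theta)$ is revealed when $E<d_j$ and censored otherwise. The reward is $k_j/n_j$ if $E\le\lfloor(d_j-1)/2\rfloor$ and zero otherwise.

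On $\Theta=[\theta_{\min},1/2]$ with $\theta_{\min}>0$, this model is regular and $\sigma_*\le\max_jk_j/(2n_j)$. For the four codes in their experiments, the coefficient $4\sqrt2B$ in (1) is about $53.9$. The optimal coefficient $\sqrt2\sigma_*$ is below $0.52$. Appendix A verifies these claims.

## 4 Algorithms

### 4.1 Algorithm under Reward Transfer: ACF-QO

Let $(J_{i,s},Y_{i,s})$ be the option and observation at the $s$-th play of task $i$. Define

$$Z_{i,n}(q)=\sum_{s=1}^n\big(h_{J_{i,s}}(Y_{i,s})-m_{J_{i,s}}(q)\big),\qquad \hat\theta_{i,n}\in\arg\min_{q\in\Theta}|Z_{i,n}(q)|.$$

All ties are resolved by taking the smallest element.

**Algorithm 1: `ACF-QO`**

1. Set $\beta=B\sqrt{T\log(3/\alpha)/(8K)}$ and play each task once with a fixed option.
2. In each later round, select the task $i$ maximizing $v(\hat\theta_{i,n})+\beta/n$, where $n$ is its current number of plays.
3. Play on that task an option that is optimal at $\hat\theta_{i,n}$.

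### 4.2 Algorithm for Regular Models: ACF-Design

For $x>0$ and $\theta\in\Theta^\circ$, define

$$\psi_x(\theta)=\min_p\Big\{\Delta_p(\theta)+\frac{\varepsilon^2\sigma_p(\theta)^2}{4x}\Big\},\qquad\text{so that}\qquad \phi(\theta)=\inf_{x>0}\{x+\psi_x(\theta)\}.$$

Given a small $\zeta>0$, let $\rho=\zeta\sqrt\Phi$. The *anchor* of $z$ in a piece $P$ is the point nearest to $z$ among the points of $P$ at distance at least $\rho$ from both ends of $P$. The *smoothing* of $p$ is $\tilde p=(1-\zeta\Phi)p+\zeta\Phi\,\mathrm{Unif}([M])$.

**Algorithm 2: `ACF-Design`**

1. **Localize.** Run the pilot of Lemma 3. It provides a radius $r$ and a set of retained tasks, each with an estimate $\bar\theta_i$ and a center $z_i$. Set
$$\zeta=(r/\sqrt\Phi)^{1/3},\qquad \gamma=\zeta\Phi/r,\qquad H=\varepsilon/r^2,\qquad \xi=\varepsilon/(\Phi\sqrt T).$$

2. **Create arms.** For each retained task $i$ and each piece $P$ within distance $3r$ of $z_i$, create an arm $a=(i,P)$. Let $q_a$ be the anchor of $z_i$ in $P$. For small $r$, a task has at most two arms, which we call *siblings*.

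3. **Choose mixtures.** Choose $x\in[\Phi/3,\Phi/2]$ to minimize $x+\max_a\psi_x(q_a)$, and let $p_a$ attain $\psi_x(q_a)$. Put
$$c_a=\mu_{j_P}(\bar\theta_i)-\Delta_{p_a}(q_a),\qquad s_a=\mu_{j_P}'(\bar\theta_i),\qquad w_a=F_{\tilde p_a}(\bar\theta_i).$$

4. **Play.** In each remaining round $t=1,2,\dots$, let $\pi_t$ maximize
$$\sum_{s<t}\langle\pi,G_s\rangle+\frac2\xi\sum_a\sqrt{\pi(a)}$$
over distributions on arms with all entries at least $\gamma/(2K)$. Draw $A_t\sim\pi_t$ and play its task with $J_t\sim\tilde p_{A_t}$. Compute the score $X_t=(g_{J_t}'/g_{J_t})(Y_t;\bar\theta_{I_t})$.

5. **Update.** Let $\lambda_t(a,a')$ equal $1$ if $a'=a$, equal $\min\{1,H/(K\pi_t(a'))\}$ if $a'$ is the sibling of $a$, and equal $0$ otherwise. Set
$$V_t(a)=\sum_{a'}\lambda_t(a,a')\pi_t(a')w_{a'},\qquad e_t(a)=\frac{s_a\lambda_t(a,A_t)X_t}{V_t(a)},\qquad b_t(a)=\frac{xw_a}{KV_t(a)},$$
and $G_t(a)=c_a+e_t(a)+b_t(a)$. Return to step 4.

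Here $c_a+e_t(a)$ is a reward estimate and $b_t(a)$ is an exploration bonus. The parameter $H$ caps the data that an arm borrows from its sibling.

## 5 Theoretical Analysis

### 5.1 Finite-Horizon Bound under Reward Transfer

**Theorem 1** (Regret of `ACF-QO`)**.** *Under Assumptions 1 and 2, for all $K,T$ and $\alpha\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\alpha$,*

$$R_T\le K+B\sqrt{\tfrac12KT\log(3/\alpha)}+5.1\,B\sqrt{T\big(K+\log(3/\alpha)\big)}.$$

The last term is of lower order as $K\to\infty$ and $\alpha\to0$. For $K\ge2$, the whole bound is at most $K+B\sqrt{KT(38+19\log(3/\alpha))}$, while the right side of (1) is at least $K+B\sqrt{KT(47+32\log(3/\alpha))}$. The proof is in Appendix B.

### 5.2 Model-Specific Bounds without Reward Transfer

**Theorem 2** (Regret of `ACF-Design`)**.** *Let Assumptions 1 and 3 and condition (2) hold. Suppose that either*

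*(a) $F_{j_P}>0$ throughout each piece $P$, or*

*(b) $\Phi/(\varepsilon\log K)\to\infty$.*

*Then on every instance, with probability at least $1-\alpha$, Algorithm 2 satisfies*

$$R_T\le\big(\tfrac{61}{60}+o(1)\big)T\Phi.$$

*If (a) holds, or $\tau_*>0$, or $v$ is monotone, then the bound improves to $R_T\le(1+o(1))T\Phi$.*

Condition (a) holds for FEC. It also follows from the uniform identifiability condition in the fallback analysis of Li et al. [2026]. By Lemma 1, condition (b) is automatic when $\tau_*>0$. For any model with $\sigma_*=\infty$, it only asks that $T$ be large enough relative to $K$ and $\ell$. The proof is in Appendix C.

## 6 Lower Bounds

The following bound applies to each regular model, and needs neither (a) nor (b).

**Theorem 3** (Model-specific lower bound)**.** *Under Assumptions 1 and 3 and condition (2),*
$$R^*\ge(1-o(1))T\Phi.$$

**Corollary 4** (Exact minimax regret)**.** *Under the same conditions, the following hold.*

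*(i) If (a) holds, then $R^*=(1+o(1))\,\sigma_*\sqrt{2KT\log(1/\alpha)}$.*

*(ii) If $\tau_*>0$, then $R^*=(3+o(1))\big(\tfrac12\tau_*KT^2\log(1/\alpha)\big)^{1/3}$.*

*(iii) If $v$ is monotone and (b) holds, then $R^*=(1+o(1))T\Phi$. For every $\nu\in(1/2,2/3)$, there is a regular model with monotone $v$, two options and binary feedback for which $T\Phi\asymp T^\nu(K\ell)^{1-\nu}$.*

*(iv) For every $B>0$, some model satisfying Assumption 2 with constant $B$ has $R^*=(1+o(1))B\sqrt{KT\log(1/\alpha)/2}$. Hence the leading constant of Theorem 1 is optimal.*

Both results are proved in Appendix D.

## 7 Limitations

Theorems 2 and 3 are asymptotic and do not identify the constant for fixed $K$ or fixed $\alpha$. Theorem 2 does not cover models in which (a) fails although $\sigma_*<\infty$. For non-monotone $v$ with $\sigma_*=\infty$ and $\tau_*=0$, our bounds differ by the factor $61/60$. Both algorithms are tuned to $T$ and $\alpha$, and Algorithm 1 also uses $B$, which is determined by the known model. We treat only stationary tasks and report no experiments.

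## 8 Conclusion

Under reward transfer, the worst-case high-probability regret is asymptotically $B\sqrt{KT\log(1/\alpha)/2}$. For smooth models, the constant $B$ can be replaced by an optimization over mixtures of options. That optimization determines how much reward should be spent on information, and with it the exponent and leading constant of the regret.

## A Application Details

The FEC feedback probabilities are positive polynomials on $[\theta_{\min},1/2]$, and the rewards are strictly decreasing polynomials. The zero-error probability $(1-\theta)^{n_j}$ has a strictly negative derivative. Hence Assumption 3 and condition (a) hold.

The realized reward is a function of the feedback with values in $\{0,k_j/n_j\}$, and $\mu_j'$ is its covariance with the score. Cauchy–Schwarz gives $|\mu_j'|\le k_j\sqrt{F_j}/(2n_j)$.

For the codes $(15,11,3)$, $(15,7,5)$, $(15,5,7)$ and $(15,2,9)$, this yields $\sigma_*\le11/30$. Proposition 9 of Li et al. [2026] gives $B=\frac2{15}\binom{14}4/\binom{14}1=143/15$.

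## B Proof of Theorem 1

The bound is trivial for $T\le K$, so assume $T>K$. Put $\ell_3=\log(3/\alpha)$. The option used on a task depends only on that task's own past. We may therefore generate in advance an infinite option-observation stream for each task, independently across tasks.

*Estimation error.* Let $W_{i,n}=Z_{i,n}(\theta_i)$. The set $Z_{i,n}(\Theta)$ is an interval, and $Z_{i,n}(\hat\theta_{i,n})$ is its point nearest to zero. That point lies between $0$ and $W_{i,n}$. By common monotonicity, the differences $m_k(\hat\theta_{i,n})-m_k(\theta_i)$ share a sign. Assumption 2 then gives, for every $j$,

$$n|\mu_j(\hat\theta_{i,n})-\mu_j(\theta_i)|\le B|Z_{i,n}(\hat\theta_{i,n})-W_{i,n}|\le B|W_{i,n}|.\tag{3}$$

The same bound holds with $v$ in place of $\mu_j$.

Each increment of the martingale $W_{i,n}$ lies conditionally in an interval of length one. By Hoeffding's lemma, $\exp(\pm8uW_{i,n}-8u^2n)$ are supermartingales for every $u>0$. Ville's inequality gives

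$$\Pr(U_i(u)>z)\le2e^{-z},\qquad\text{where}\quad U_i(u):=\sup_{n\ge0}8u(|W_{i,n}|-un)\ge0.\tag{4}$$

In particular, $\mathbb E e^{U_i(u)/2}\le2\sqrt2$.

*Regret decomposition.* Let $i^*$ be an optimal task and $u_0=\sqrt{K\ell_3/(8T)}$. By (4), with probability at least $1-2\alpha/3$ we have $B|W_{i^*,n}|\le Bu_0n+\beta$ for all $n$. By (3), the index of $i^*$ then never falls below $\mu^*-Bu_0$.

Suppose task $i$ is played $n_i+1$ times. If $n_i\ge1$, its index at its last play was at least $\mu^*-Bu_0$, so
$$n_i(\mu^*-v(\theta_i))\le Bu_0n_i+\beta+B|W_{i,n_i}|.$$
This also holds when $n_i=0$. By (3), the option chosen after $n$ plays loses at most $2B|W_{i,n}|/n$ against $v(\theta_i)$. Charging one for each first play,

$$R_T\le K+Bu_0T+K\beta+B\sum_i\Xi_i,\qquad \Xi_i:=|W_{i,n_i}|+2\sum_{n=1}^{n_i}\frac{|W_{i,n}|}{n}.\tag{5}$$

Here $Bu_0T+K\beta=B\sqrt{KT\ell_3/2}$.

*The noise term.* If $|W_{i,n}|>2wn$, then $n<U_i(w)/(8w^2)$. Hence, for any fixed $u>0$,
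$$\sum_{n\ge1}\Big(\frac{|W_{i,n}|}n-2u\Big)_+=2\int_u^\infty\#\{n\ge1:|W_{i,n}|>2wn\}\,dw\le\int_u^\infty\frac{U_i(w)}{4w^2}\,dw.$$
Together with $|W_{i,n_i}|\le un_i+U_i(u)/(8u)$, this gives
$$\Xi_i\le5un_i+\frac5{8u}\bar U_i,\qquad \bar U_i:=\frac15U_i(u)+\frac45\int_u^\infty U_i(w)\frac{u\,dw}{w^2}.$$

The variable $\bar U_i$ is an average of the $U_i(w)$ under a probability measure, so Jensen's inequality gives $\mathbb Ee^{\bar U_i/2}\le2\sqrt2$. The $\bar U_i$ are independent. By Markov's inequality, with probability at least $1-\alpha/3$,
$$\sum_i\bar U_i\le3K\log2+2\ell_3\le2.08(K+\ell_3).$$
Taking $u=\sqrt{0.26(K+\ell_3)/T}$ gives $\sum_i\Xi_i\le5.1\sqrt{T(K+\ell_3)}$. Substitute this into (5). □

## C Proofs for Regular Models

Throughout, $S=\Phi/\varepsilon$. By compactness, $\sum_jF_j\ge c$ on $\Theta$. The function $\sqrt{F_p}$ is the Euclidean norm of the vector $\big(\sqrt{p_j}\,g_j'(y;\cdot)/\sqrt{g_j(y;\cdot)}\big)_{j,y}$. It is therefore Lipschitz in $\theta$, uniformly in $p$.

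### C.1 Properties of the Trade-off Function

**Lemma 1** (Size of $\Phi$)**.** *As $\varepsilon\to0$, the following hold.*

*(i) $\phi(\theta)\le C(\varepsilon|v'(\theta)|)^{2/3}$ for all $\theta\in\Theta^\circ$.*

*(ii) For fixed $\theta\in\Theta^\circ$, the ratio $\phi(\theta)/\varepsilon$ increases to $\min_{j:\Delta_j(\theta)=0}\sigma_j(\theta)$. Hence $S$ increases to $\sigma_*\in(0,\infty]$.*

*(iii) If $\tau_*>0$ and $x_0=(\tau_*\varepsilon^2/4)^{1/3}$, then $\Phi\ge3x_0$ and $\sup_\theta\psi_{x_0}(\theta)\le(2+o(1))x_0$. Hence $\Phi=(3+o(1))x_0$.*

*In particular, $c\varepsilon\le\Phi\le C\varepsilon^{2/3}$.*

*Proof.* (i) Give weight $(\varepsilon|v'(\theta)|)^{2/3}$ to the uniform mixture and the rest to an optimal option.

(ii) The ratio equals $\min_p\{\Delta_p/\varepsilon+\sigma_p\}$, so it is monotone and at most the stated limit. Assume $v'(\theta)\ne0$, since otherwise it is zero. If the ratio stays bounded, any limit point $p$ of the minimizers has $\Delta_p=0$. The limit of the ratio is then at least $\sigma_p\ge\min_{j:\Delta_j=0}\sigma_j$. Finally, $\sigma_*>0$ because $v$ is not constant.

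(iii) Let $\theta\in P$ with $s=|\mu_{j_P}'(\theta)|>0$. The quantity $\min_p\{\Delta_p+\varepsilon|\mu_{j_P}'|/\sqrt{F_p}\}$ is continuous at $\theta$ and equals $\phi$ in the interior of $P$. Its value at $\theta$ is therefore at most $\Phi$. Since $\Delta_p\ge\chi F_p$,
$$\Phi\ge\inf_{F>0}\{\chi(\theta)F+\varepsilon s/\sqrt F\}=3\big(\chi(\theta)s^2\varepsilon^2/4\big)^{1/3}.$$
Taking the supremum gives $\Phi\ge3x_0$.

For the second claim, take near-maximizers of $\psi_{x_0}$. Along a subsequence they lie in one piece $P$ and converge to some $\theta\in P$. Let option $k$ attain $\chi(\theta)$. For fixed $t>0$, give weight $tx_0$ to $k$ and the rest to $j_P$. Along the subsequence,
$$\limsup\frac{\sup\psi_{x_0}}{x_0}\le t\Delta_k(\theta)+\frac{\mu_{j_P}'(\theta)^2}{t\,\tau_*F_k(\theta)}.$$
The infimum over $t$ is at most $2$. The last claim follows from $\Phi\le x_0+\sup\psi_{x_0}$. □

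**Lemma 2** (Transfer from an anchor)**.** *Let $\zeta\to0$ and $\rho=\zeta\sqrt\Phi$. Let $z\in\Theta$ be within $\zeta\rho$ of a piece $P$, let $q$ be its anchor in $P$, and write $j=j_P$. Suppose $\Delta_p(q)+\varepsilon\sigma_p(q)=O(\Phi)$. Then, for all $\theta\in\Theta$ with $|\theta-z|\le\zeta\rho$,*
$$\mu_j(\theta)-\mu_{\tilde p}(\theta)\le\Delta_p(q)+o(\Phi),\qquad \frac{|\mu_j'(\theta)|}{\sqrt{F_{\tilde p}(\theta)}}\le\sigma_p(q)+o(S).$$

*Proof.* Note that $|\theta-q|\le3\rho$. The function $D=\mu_j-\mu_p$ has bounded second derivative and is nonnegative on $P$. Taylor's theorem gives

$$-tD'(q)\le C(\Phi+t^2)\qquad\text{whenever }q+t\in P.\tag{6}$$

Taking $t=\pm\rho$ shows $|D'(q)|=O(\Phi/\rho)$. Thus $D'(q)(\theta-z)=O(\zeta\Phi)$.

If $z<q$, then $q$ is at distance $\rho$ from the left end of $P$, so eventually $q+\sqrt\Phi\in P$. Then (6) gives $-D'(q)\le C\sqrt\Phi$, and hence $D'(q)(z-q)\le C\zeta\Phi$. The case $z>q$ is symmetric.

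In all cases, $D(\theta)\le D(q)+O(\zeta\Phi+\rho^2)$. Smoothing changes the reward by at most $\zeta\Phi$, which proves the first claim.

For the second claim, $\sqrt{F_{\tilde p}}\ge c\sqrt{\zeta\Phi}$, while $\rho=o(\sqrt{\zeta\Phi})$. Lipschitz continuity therefore gives
$$F_{\tilde p}(\theta)\ge(1-o(1))F_p(q),\qquad |\mu_j'(\theta)-v'(q)|=o\Big(\sqrt{F_{\tilde p}(\theta)}\Big).$$
The claim follows because $\sigma_p(q)=O(S)$ and $S\ge c$. □

### C.2 Localization and Tuning

**Lemma 3** (Pilot)**.** *Under the conditions of Theorem 2, there is a known radius $r$ with $r^2=o(\varepsilon)$ and $\Phi=o(r)$, and a procedure for which the following hold with probability at least $1-\alpha/4$. Its regret is $o(T\Phi)$, it retains an optimal task, and every retained task satisfies*
$$|\bar\theta_i-\theta_i|\le r,\qquad |\bar\theta_i-z_i|\le2r,\qquad v(\theta_i)\ge\mu^*-O(r).$$
*If $v$ is monotone, all centers $z_i$ coincide.*

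*Proof.* Assumption 3(ii) and compactness give $c_0>0$ such that
$$\max_{j,y}|g_j(y;\theta)-g_j(y;\theta')|\ge c_0|\theta-\theta'|.$$
Let $C_v$ be a Lipschitz constant of $v$, and let $L=\log(8K(D_{\mathcal Y}+1)/\alpha)=O(\ell\log K)$. Set
$$r_1=(\varepsilon^2\log K)^{1/5}\ \text{ in case (a)},\qquad r_1=\sqrt\varepsilon\,(\varepsilon\log K/\Phi)^{1/4}\ \text{ in case (b)}.$$

Play every task-option pair $\lceil L/r_1^2\rceil$ times. By Hoeffding's inequality, all empirical frequencies are accurate to $r_1$, except with probability $2KD_{\mathcal Y}e^{-L}$. The parameter $\tilde\theta_i$ that best fits them in maximum norm then has error at most $2r_1/c_0$. In case (b), set $\bar\theta_i=\tilde\theta_i$ and $r=2r_1/c_0$.

In case (a), discard every task for which $v(\tilde\theta_i)$ is more than $4C_vr_1/c_0$ below the largest such value. On each remaining task, play $j=j_P$ for $\lceil L/r_1^3\rceil$ rounds, where $P$ contains $\tilde\theta_i$. Each such round costs $O(r_1)$.

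The statistic $(g_j'/g_j)(Y;\tilde\theta_i)/F_j(\tilde\theta_i)$ is bounded and has mean $\theta_i-\tilde\theta_i+O(r_1^2)$. Add its sample average to $\tilde\theta_i$ and project onto $\Theta$ to obtain $\bar\theta_i$. By Hoeffding's inequality, all errors are at most $r=Cr_1^{3/2}$, except with probability $2Ke^{-L}$.

The total failure probability is at most $\alpha/4$. In both cases, the regret is
$$O(KL/r_1^2)=O(T\varepsilon^2r_1^{-2}\log K).$$

- In case (a), this is $O(Tr_1^3)$, and $r_1^3=\varepsilon(\varepsilon\log^3K)^{1/5}=o(\varepsilon)$.
- In case (b), this is $O\big(T\Phi\sqrt{\varepsilon\log K/\Phi}\big)=o(T\Phi)$, and $r_1^2=o(\varepsilon)$.

Since $\Phi=O(\varepsilon^{2/3})$, both cases have $r\ge c\varepsilon^{3/5}$, and so $\Phi=o(r)$.

It remains to select tasks among those not yet discarded. If $v$ is nondecreasing, let the common center be the largest $\bar\theta_i$, and retain the tasks whose estimates are within $2r$ of it. If $v$ is nonincreasing, use the smallest estimate. Otherwise, retain the tasks with $v(\bar\theta_i)\ge\max_kv(\bar\theta_k)-2C_vr$ and set $z_i=\bar\theta_i$. Each rule keeps an optimal task and has the stated properties. □

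For this radius, the parameters of Algorithm 2 satisfy $\zeta\to0$, $\gamma\to0$, $H\to\infty$ and $r=\zeta^2\rho$.

**Lemma 4** (Choice of $x$)**.** *The value $x+\max_a\psi_x(q_a)$ attained in step 3 is at most $\frac{61}{60}\Phi$. It is at most $(1+o(1))\Phi$ in each of the three special cases of Theorem 2.*

*Proof.* Fix an anchor $q$ in a piece $P$, and let $p$ attain $\phi(q)$. Write $\Delta=\Delta_p(q)$ and $\omega=\varepsilon\sigma_p(q)/2$.

Giving weight $t\in(0,1]$ to $p$ and the rest to $j_P$ yields objective value at most $t\Delta+2\omega/\sqrt t$. Optimality of $p$ therefore forces $\Delta\le\omega$. Also $\Delta+2\omega\le\Phi$. Hence $(\Delta,\omega)$ lies in the triangle with vertices $(0,0)$, $(0,\Phi/2)$ and $(\Phi/3,\Phi/3)$. Moreover,

$$x+\psi_x(q)\le x+\Delta+\omega^2/x.\tag{7}$$

The right side is convex in $(\Delta,\omega)$. For $x=5\Phi/12$, its values at the three vertices are $\frac5{12}\Phi$, $\frac{61}{60}\Phi$ and $\frac{61}{60}\Phi$. This proves the first claim.

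Under (a), we have $\sigma_*<\infty$. Take $x=\Phi/2$, and use $\psi_x\le\varepsilon^2\sigma_*^2/(4x)$ with Lemma 1(ii). If $\tau_*>0$, take $x=\Phi/3\ge x_0$ and use Lemma 1(iii).

Finally, suppose $v$ is monotone and (b) holds. All centers coincide, so there are at most two distinct anchors. If there is only one, take $x=\max\{\omega,\Phi/3\}$ in (7).

Otherwise, both anchors are at distance $\rho$ from the common endpoint $\theta_0$ of two pieces. We show that $x=\Phi/3$ works for each of them. If $\omega\le\Phi/3$, this follows from (7).

If $\omega>\Phi/3$, Lemma 1(i) gives $\varepsilon^2v'(q)^2\ge c\Phi^3$. Hence
$$c\Phi\le F_p(q)=\frac{\varepsilon^2v'(q)^2}{4\omega^2}\le\frac{C}{S^2}=o(1).$$
Options with $F_k(\theta_0)=0$ have $F_k(q)=O(\rho^2)=o(F_p(q))$. The other options have $F_k(q)\ge c$, so their total weight under $p$ is $o(1)$.

Multiply the weights of the latter options by $t=3\omega/\Phi\le3/2$, and put all remaining mass on $j_P$. The new mixture has gap at most $t(\Phi-2\omega)$ and information at least $(1-o(1))tF_p(q)$. Therefore
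$$x+\psi_x(q)\le\frac\Phi3+4\omega-\frac{6\omega^2}\Phi+o(\Phi)\le\Phi+o(\Phi).\qquad\square$$

### C.3 Estimates with Capped Sharing

From now on, condition on a successful pilot. For an arm $a$ of task $i$, put
$$u_i=\theta_i-\bar\theta_i,\qquad f_a=c_a+s_au_i,\qquad \hat\sigma_a=|s_a|/\sqrt{w_a}.$$

By Lemma 4, $\Delta_{p_a}(q_a)+\varepsilon\sigma_{p_a}(q_a)=O(\Phi)$. Since eventually $3r\le\zeta\rho$, Lemma 2 applies at both $\theta_i$ and $\bar\theta_i$. Taylor's theorem gives $f_a=\mu_{j_P}(\theta_i)-\Delta_{p_a}(q_a)+O(r^2)$. Consequently,

$$\mu_{\tilde p_a}(\theta_i)\ge f_a-o(\Phi),\qquad |f_a-\mu^*|=O(r),\qquad \hat\sigma_a=O(S).\tag{8}$$

Choose a retained optimal task, and let $a^*$ be an arm of that task whose piece contains the true parameter. The same facts give

$$\mu^*-f_{a^*}+\frac{\varepsilon^2\hat\sigma_{a^*}^2}{4x}\le\psi_x(q_{a^*})+o(\Phi).\tag{9}$$

Write $\mathbb E_t$ for expectation given the history before $A_t$ is drawn.

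**Lemma 5** (Bias, variance, range and bonus)**.** *For all $t$ and all arms $a$, with $i$ the task of $a$,*

*(i) $|\mathbb E_te_t(a)-s_au_i|\le o(1)(\Phi+b_t(a))$;*

*(ii) $\mathbb E_te_t(a)^2\le(1+o(1))\hat\sigma_a^2Kb_t(a)/x\le CS^2/\pi_t(a)$;*

*(iii) $\pi_t(a)|e_t(a)|\le o(1)\,\hat\sigma_a\gamma/\Phi=o(\gamma/\varepsilon)$;*

*(iv) $b_t(a)=o(1)$ and $\langle\pi_t,b_t\rangle\le(1+1/H)x$.*

*Proof.* The score is bounded by a constant. Suppose an arm $a'$ of task $i$ is played. Expanding $g_j(y;\theta_i)$ around $\bar\theta_i$, and using $\sum_j\tilde p_{a'}(j)\sqrt{F_j(\bar\theta_i)}\le\sqrt{w_{a'}}$, we obtain
$$\mathbb E_t[X_t\mid A_t=a']=w_{a'}u_i+O(r^2\sqrt{w_{a'}}),\qquad \mathbb E_t[X_t^2\mid A_t=a']\le(1+O(r))w_{a'}.$$

(i) The bias is at most
$$\frac{Cr^2|s_a|}{V_t(a)}\sum_{a'}\lambda_t(a,a')\pi_t(a')\sqrt{w_{a'}}.$$
Since $V_t(a)\ge\pi_t(a)w_a$, the term $a'=a$ contributes at most $Cr^2\hat\sigma_a$. For the sibling, the cap gives
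$$\lambda_t(a,a')\pi_t(a')\sqrt{w_{a'}}\le\sqrt{HV_t(a)/K},$$
so it contributes at most $Cr^2\hat\sigma_a\sqrt{Hb_t(a)/x}$. Since $r^2\hat\sigma_a=O(\Phi/H)$, the bias is $O\big(\Phi/H+\sqrt{\Phi b_t(a)/H}\big)$.

(ii) Because $\lambda_t\le1$, the second moment is at most $(1+O(r))s_a^2/V_t(a)$. Now use the definition of $b_t(a)$ and $V_t(a)\ge\pi_t(a)w_a$.

(iii) We have $\pi_t(a)|e_t(a)|\le C\hat\sigma_a/\sqrt{w_a}$. Smoothing ensures $\sqrt{w_a}\ge c\sqrt{\zeta\Phi}=c\zeta^{-3/2}\Phi/\gamma$.

(iv) First, $b_t(a)\le2x/\gamma\le\zeta^2\sqrt\Phi$. Next, each ratio $\pi_t(a)w_a/V_t(a)$ is at most one. If both arms of a task have probability at most $H/K$, their ratios sum to one. At most $K/H$ arms have larger probability. The sum of all ratios is therefore at most $K+K/H$. □

### C.4 Proof of Theorem 2

Regret increments are nonnegative, so we may suppose that steps 4 and 5 run for a full $T$ rounds.

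We use the following form of the inequality of Freedman [1975]. A sum of $T$ martingale differences, each bounded by $b$ and with conditional variance at most $V$, is at most $\sqrt{2TVz}+bz$ with probability at least $1-e^{-z}$.

Let $\pi^*$ give mass $\gamma/(2K)$ to each arm other than $a^*$, and the rest to $a^*$. The regret after the pilot equals

$$T\big(\mu^*-\langle\pi^*,f\rangle\big)+\underbrace{\sum_t\langle\pi^*,f-G_t\rangle}_{\mathrm I}+\underbrace{\sum_t\langle\pi^*-\pi_t,G_t\rangle}_{\mathrm{II}}+\underbrace{\sum_t\big(\langle\pi_t,G_t\rangle-\mu_{J_t}(\theta_{I_t})\big)}_{\mathrm{III}}.$$

By (8) and $\gamma r=\zeta\Phi$, the first term is $T(\mu^*-f_{a^*})+o(T\Phi)$. We bound each of the other three with failure probability $\alpha/4$.

*Term I.* Fix $\delta\in(0,1/2)$ and set
$$\eta_a=\frac{2(1-\delta)x}{K(\hat\sigma_a+\delta S)^2}.$$
Lemma 5(iii) and $\pi_t(a)\ge\gamma/(2K)$ give $\eta_a|e_t(a)|=o(1)$. A second-order expansion, together with Lemma 5(i) and (ii), yields
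$$\log\mathbb E_te^{-\eta_ae_t(a)}\le\eta_a\big[-s_au_i+o(\Phi)+(1-\delta+o(1))b_t(a)\big].$$

Thus, far enough along the sequence (2), the variables $M_a=\sum_t(f_a-G_t(a)-\delta\Phi)$ satisfy $\mathbb Ee^{\eta_aM_a}\le1$. Put $\Lambda=\sum_a\pi^*(a)/\eta_a$. Jensen's inequality with weights $\pi^*(a)/(\eta_a\Lambda)$ gives $\mathbb E\exp(\langle\pi^*,M\rangle/\Lambda)\le1$. By Markov's inequality,
$$\mathrm I\le\delta T\Phi+\Lambda\log(4/\alpha)\le T\frac{\varepsilon^2\hat\sigma_{a^*}^2}{4x}+(O(\delta)+o(1))T\Phi.$$
The last step uses $\ell/\eta_a=T\varepsilon^2\hat\sigma_a^2/(4x)+O(\delta T\Phi)=O(T\Phi)$ and $\gamma\to0$.

*Term II.* Replace $G_t$ by $\tilde G_t=G_t-\mu^*$, which changes neither $\pi_t$ nor this term. First-order optimality of $\pi_t$ and telescoping of the maximized objective give
$$\mathrm{II}\le\frac{2\sqrt{2K}}\xi+\sum_{t,a}\left[(\pi_{t+1}(a)-\pi_t(a))\tilde G_t(a)-\frac{(\sqrt{\pi_{t+1}(a)}-\sqrt{\pi_t(a)})^2}{\xi\sqrt{\pi_t(a)}}\right].$$
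Abbreviate $\pi=\pi_t(a)$ and $\tilde G=\tilde G_t(a)$, and write $\pi_{t+1}(a)=\pi(1+y)^2$. The bracket equals
$$2\pi\tilde Gy-(\sqrt\pi/\xi-\pi\tilde G)y^2.$$
This is at most $2\xi\pi^{3/2}\tilde G^2$ whenever $\xi\sqrt\pi|\tilde G|\le1/2$. That condition eventually holds, because $\tilde G=e_t(a)+O(1)$, $\xi\to0$, and Lemma 5(iii) gives $\xi\sqrt\pi|e_t(a)|=o(\sqrt{\gamma/\ell})$.

Let $Q_t=\sum_a\pi_t(a)^{3/2}e_t(a)^2$. Lemma 5(ii) gives $\mathbb E_tQ_t=O(S^2\sqrt K)$. At most two coordinates of $e_t$ are nonzero, so Lemma 5(iii) gives $0\le Q_t\le C\sqrt K/\varepsilon^2$. The conditional variance of $Q_t$ is at most the product of these two bounds. Freedman's inequality gives
$$\sum_tQ_t=O\big(S^2T\sqrt K+\ell\sqrt K/\varepsilon^2\big)=O(S^2T\sqrt K).$$
Since $\xi=1/(S\sqrt T)$, we obtain $\mathrm{II}\le CS\sqrt{KT}=O(T\Phi/\sqrt\ell)=o(T\Phi)$.

*Term III.* By (8) and Lemma 5(i) and (iv), each summand has conditional mean at most $x+o(\Phi)$. Its random part is $\langle\pi_t,e_t\rangle-\mu_{J_t}(\theta_{I_t})$. At most two coordinates of $e_t$ are nonzero, so by Lemma 5(ii) and (iii) this part has conditional variance $O(S^2)$ and size $O(1/\varepsilon)$. Freedman's inequality bounds the total deviation by
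$$O\big(S\sqrt{T\ell}+\ell/\varepsilon\big)=O(T\Phi/\sqrt K).$$
Hence $\mathrm{III}\le Tx+o(T\Phi)$.

Add these bounds to the pilot's regret and apply (9). With probability at least $1-\alpha$,
$$R_T\le T\big(x+\psi_x(q_{a^*})\big)+(O(\delta)+o(1))T\Phi.$$
The algorithm does not depend on $\delta$, so we may let $\delta\to0$. Lemma 4 completes the proof. □

## D Lower Bound Proofs

### D.1 Proof of Theorem 3

Fix $\delta=1/n$ for an integer $n\ge4$.

*The base point.* We first find $\theta\in\Theta^\circ$, possibly depending on $\varepsilon$, such that, with $\phi=\phi(\theta)$ and $s=|v'(\theta)|$, eventually

$$\phi\ge(1-\delta)\Phi,\qquad \phi/s=o(\sqrt\varepsilon),\qquad [\theta-\sqrt\varepsilon,\theta+\sqrt\varepsilon]\subseteq\Theta.\tag{10}$$

If $\sigma_*<\infty$, a fixed point works by Lemma 1(ii).

If $\sigma_*=\infty$, set $\zeta=S^{-1/2}\to0$, so that $\rho=\sqrt\varepsilon$. Take $z$ with $\phi(z)=(1-o(1))\Phi$, and let $\theta$ be its anchor in a piece containing $z$. Apply Lemma 2 to the mixture attaining $\phi(\theta)$, evaluating at $z$. This gives $\phi(z)\le\phi(\theta)+o(\Phi)$. Lemma 1(i) then gives $s\ge c\Phi^{3/2}/\varepsilon$, so $\phi/s=O(\varepsilon/\sqrt\Phi)=o(\sqrt\varepsilon)$.

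By symmetry, assume $v'(\theta)>0$. Suppose, for a contradiction, that along a subsequence some algorithm has $\Pr(R_T>(1-3\delta)T\phi)\le\alpha$ on every instance.

*The allocation under the null instance.* Let $\mathbb P_0$ be the law of the history when all tasks have parameter $\theta$. Let $\hat p$ be the empirical distribution of the options played. For task $k$, let $N_k$ be its number of plays, and put
$$V_k=\sum_{t:I_t=k}F_{J_t}(\theta),\qquad C_k=\sum_{t:I_t=k}\Delta_{J_t}(\theta).$$

Under $\mathbb P_0$, the regret is $T\Delta_{\hat p}(\theta)=\sum_kC_k$. Hence, for some $m\in\{0,\dots,n-3\}$, the event
$$E_0=\{m\delta\phi\le\Delta_{\hat p}(\theta)<(m+1)\delta\phi\}$$
has $\mathbb P_0$-probability at least $\delta/2$.

Set $\omega=(1-(m+1)\delta)\phi$ and $d=(1-\delta)\omega/s$. By (10), $d=o(\sqrt\varepsilon)$ and $\theta+d\in\Theta$. On $E_0$, the definition of $\phi$ forces $\varepsilon\sigma_{\hat p}(\theta)\ge\omega$. Therefore
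$$\frac1K\sum_k\frac{d^2V_k}2=\frac{d^2TF_{\hat p}(\theta)}{2K}\le(1-\delta)^2\ell.$$

Apply Markov's inequality over the task index, separately to $V_k$, $N_k$ and $C_k$. On $E_0$, at least $\delta K/2$ tasks satisfy

$$\frac{d^2V_k}2\le(1-\delta)\ell,\qquad N_k\le\frac{4T}{\delta K},\qquad C_k\le\frac{4T\phi}{\delta K}.\tag{11}$$

So there is a fixed $k$ such that the event $E$ on which both $E_0$ and (11) hold has $\mathbb P_0(E)\ge\delta^2/4$.

*The hard instance.* Let $\mathbb P_k$ be the law when task $k$ has parameter $\theta+d$ and all other tasks have parameter $\theta$. We have $v(\theta+d)-v(\theta)\ge sd-O(d^2)$, and $d^2=o(\phi)$. Counting only the plays of other tasks, every history in $E$ has regret in this instance at least

$$(T-N_k)\big(sd-o(\phi)\big)+Tm\delta\phi-C_k\ge(1-2\delta-o(1))T\phi.\tag{12}$$

*Change of measure.* Let $\mathcal L=d\mathbb P_0/d\mathbb P_k$. A play of option $j$ on task $k$ multiplies $\mathcal L$ by $(1+U)^{-1}$, where
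$$U=\frac{g_j(Y;\theta+d)}{g_j(Y;\theta)}-1.$$
Under $\mathbb P_0$, given the past and the chosen pair, $U$ has mean zero, $|U|=O(d)$, and $\sqrt{\mathbb EU^2}\le d\sqrt{F_j(\theta)}+Cd^2$. Hence
$$\log\mathbb E(1+U)^{-\delta}\le(1+o(1))\frac{\delta(1+\delta)}2\Big(d\sqrt{F_j(\theta)}+Cd^2\Big)^2.$$

On $E$, Minkowski's inequality and (11) bound the sum of these squares over the plays of task $k$ by
$$\big(d\sqrt{V_k}+Cd^2\sqrt{N_k}\big)^2\le\big(2(1-\delta)+o(1)\big)\ell.$$
Here we used $d^4N_k=o(\varepsilon^2T/K)=o(\ell)$.

Dividing $\mathcal L^\delta$ by the product of the conditional expectations above gives a variable with $\mathbb P_0$-mean one. Consequently,
$$\mathbb E_0[\mathbb 1_E\mathcal L^\delta]\le\exp\big(\delta(1-\delta^2+o(1))\ell\big).$$
Hölder's inequality gives $\mathbb P_0(E)^{1+\delta}\le\mathbb E_0[\mathbb 1_E\mathcal L^\delta]\,\mathbb P_k(E)^\delta$. Since $\ell\to\infty$, eventually
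$$\mathbb P_k(E)\ge(\delta^2/4)^{1+1/\delta}\,e^{-(1-\delta^2+o(1))\ell}>\alpha.$$

Together with (12), this contradicts the assumed guarantee. Thus eventually $R^*\ge(1-3\delta)(1-\delta)T\Phi$. Letting $\delta\to0$ proves the theorem. □

### D.2 Proof of Corollary 4

Parts (i) and (ii), and the first statement of (iii), follow from Theorems 2 and 3 and Lemma 1. In (ii), condition (b) holds because $\Phi/(\varepsilon\log K)\ge c(\varepsilon\log^3K)^{-1/3}$.

*Intermediate exponents.* Fix $\kappa>1$. Take $\Theta=[0,1]$, binary feedback, and
$$\mu_1(\theta)=\frac12+\frac{\theta^2}4,\qquad g_1(1;\theta)=\frac12+\frac{\theta^{\kappa+1}}4,\qquad \mu_2(\theta)=0,\qquad g_2(1;\theta)=\frac12+\frac\theta4.$$
This model is regular and $v=\mu_1$ is increasing. A mixture with weight $t$ on option 2 has gap $\asymp t$ and information $\asymp t+\theta^{2\kappa}$. Considering $t\le\theta^{2\kappa}$ and $t>\theta^{2\kappa}$ separately,
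$$\phi(\theta)\asymp\min_{t\in[0,1]}\Big\{t+\frac{\varepsilon\theta}{\sqrt{t+\theta^{2\kappa}}}\Big\}\asymp\min\big\{\varepsilon\theta^{1-\kappa},(\varepsilon\theta)^{2/3}\big\}.$$

The first term decreases in $\theta$, the second increases, and they meet at $\theta=\varepsilon^{1/(3\kappa-1)}$. Thus $\Phi\asymp\varepsilon^{2\kappa/(3\kappa-1)}$. This is the claimed rate with $\nu=(2\kappa-1)/(3\kappa-1)$, which ranges over $(1/2,2/3)$.

*Optimality of Theorem 1.* Take one option with $g_1(1;\theta)=\theta$ and $\mu_1(\theta)=\frac12+B(\theta-\frac12)$, on a sufficiently short interval centered at $1/2$. Assumption 2 holds with $h_1(y)=y$ and constant $B$. Assumption 3 and condition (a) also hold, and $\sigma_*=\sup_\theta B\sqrt{\theta(1-\theta)}=B/2$. Part (i) now gives (iv). □
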